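# Removing False Negatives Exactly from Positive Pairs Alone: A Quasi-Polynomial Sieve for Large-Margin Dense Retrieval under Structured Annotation Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Dense retrievers are trained on annotated query–passage pairs, with the passages of other queries serving as negatives. Some of these negatives are relevant. We show that, under a margin condition, all of them can be identified from positive pairs alone. We assume that there are no false positives and that the annotation probability is a product of three unknown factors. The first depends arbitrarily on the query, and the second arbitrarily on the passage. The third, which also determines relevance, depends on the signs of $m$ linear scorers with margin $\gamma$. It is at least $\kappa$ on relevant pairs and has weighted mean at least $\rho$. With probability $1-\delta$, our sieve correctly labels every cross pair of $n$ training examples. For fixed $m$, it uses $\gamma^{-O(\log(1/\gamma))}\,\mathrm{poly}(n/(\kappa\rho\delta))$ time and additional positive pairs. For $m=3$ we prove a statistical query lower bound with the same order of exponent, which also covers mini-batch statistics. Finally, we give a two-dimensional instance on which in-batch contrastive loss learns no ranking with polynomial scorers of any prescribed degree, even with confidence regularization.

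## 1 Introduction

A dense retriever embeds queries and passages and ranks by inner product. Its training set is usually a list of annotated positive pairs. Negatives are obtained by pairing a query with other passages, either at random or by mining those with high scores (Karpukhin et al. 2020).

Annotation is incomplete, so some of these negatives are relevant. The omissions are far from uniform. Annotators work harder on some queries, popular passages are found more often, and judgments are made on pools produced by earlier retrieval systems (Zobel 1998). The learner knows none of these effects.

Wang, Zhang and Nguyen (2024) ask whether training on such data can provably match training on clean data. They add a confidence regularizer to the contrastive loss. They then use the trained model as a *passage sieve*, meant to hand a clean dataset to any downstream retriever. Their analysis concerns Bayes-optimal predictions. It does not say whether a sieve can be trained from finitely many pairs, in reasonable time, when one encoder is shared across all queries.

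This paper constructs such a sieve. We assume that relevance has a margin, that annotated pairs are relevant and have non-negligible mass, and that annotation bias splits into query, passage and pooling factors. Our results are as follows.

* **Exact cleaning (Theorem 2).** With a fixed number of large-margin pooling systems, the whole query–passage relevance matrix of a training set is recovered from further positive pairs. The cost is quasi-polynomial in the inverse margin and polynomial in the other parameters. No annotation rate is estimated, and no query or passage needs to occur twice.
* **Softmax annotators (Theorem 3).** If relevance is one large-margin halfspace, the pooling factor may instead be the exponential of an unknown bounded linear score, which needs no margin. The cost is then quasi-polynomial in all parameters.
* **A lower bound (Theorem 4).** With two pooling systems and false negative rates at most $2/5$, no statistical query learner improves the order of the exponent in Theorem 2.
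* **Failure of the usual loss (Theorem 1).** Over polynomial scorers of bounded degree, every minimizer of the in-batch loss can ignore the passage, although a rank-two dual encoder is perfect.

The method asks which of two ways of pairing two queries with two passages was the annotated one. The query and passage factors cancel in this question. Its answer reveals only whether *both* cross pairs are relevant, so we use a third annotated pair as a bridge to isolate one of them.

## 2 Related Works

### 2.1 Dense Retrieval

False negatives are commonly filtered with a cross-encoder (Qu et al. 2021). The debiased loss of Chuang et al. (2020) corrects for them given a class prior. Cohen et al. (2024) learn relevant sets from one uniformly random positive per input; their bounds concern sample size for finite classes. Wikum et al. (2026) prove statistical query lower bounds for learning query encoders against a frozen index.

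### 2.2 Label-Noise Robust Machine Learning

The regularizer of Wang et al. descends from peer loss (Liu and Guo 2020) and the sample sieve of Cheng et al. (2021). For large-margin halfspaces with instance-dependent noise, polynomial-time algorithms reach an error near the largest noise rate (Chandrasekaran et al. 2024). This does not recover clean labels, and optimal error is hard for statistical query algorithms (Diakonikolas and Kane 2022; Nasser and Tiegel 2022).

The closest general result on positive-only learning is by Lee, Mehrotra and Zampetakis (2026). It uses a reference distribution and takes time exponential in the degree needed to approximate the target. For arbitrary distributions with margin $\gamma$, that degree grows polynomially in $1/\gamma$. Our algorithm uses degree $O(\log(1/\gamma))$ for fixed $m$. To our knowledge, it is the first quasi-polynomial algorithm for our model, even without pooling bias.

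Several of our tools are borrowed. A product measure restricted to a set is called quasi-independent (Goodman 1968), and cancelling two-way effects on quadruples is the principle of tetrad logit (Graham 2017). Lemma 1 uses the rational approximation method of Newman (1964) and Beigel, Reingold and Spielman (1995), applied to margins by Klivans and Servedio (2008). Lemma 2 combines learning through level sets (Kalai 2007) with defensive forecasting (Vovk, Takemura and Shafer 2005). Lemma 3 is a counting argument in the style of dependent random choice (Fox and Sudakov 2011).

The degree argument in Theorem 1 is in the spirit of Minsky and Papert (1969). Theorem 4 combines a theorem of Sherstov (2013) with the hidden-subspace method of Diakonikolas, Kane and Stewart (2017). Diakonikolas et al. (2025) prove a bound of the same order for learning two halfspaces with correlational queries.

## 3 Preliminaries

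### 3.1 Problem Formalization

Let $r(q,p)\in\{0,1\}$ indicate relevance. Queries and passages are drawn independently, and a pair is annotated with probability proportional to $u(q)v(p)h(q,p)$. The factors $u,v\ge0$ are arbitrary. We absorb them into the query and passage distributions, obtaining unknown probability measures $a$ and $b$. An annotated pair then has law

$$P(dq,dp)=\frac{h(q,p)}{Z}\,a(dq)\,b(dp),\qquad Z=\int h\,d(a\times b).\tag{1}$$

Choosing $u(q)$ to normalize each row gives the usual protocol of one positive per query.

**Assumption I.** We have $h=0$ on irrelevant pairs, $h\in[\kappa,1]$ on relevant pairs, and $Z\ge\rho$.

The learner receives only independent samples from $P$. Write $P_q,P_p$ for the marginals of $P$. An in-batch negative has law $Q=P_q\times P_p$. Given training pairs $(q_i,p_i)_{i\le n}$, the goal is to output $r(q_i,p_j)$ for all $i\ne j$.

### 3.2 Dual Encoders and Pooling

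Let $z(q,p)$ be a known feature map into a Hilbert space, with $\|z\|\le1$. When $z$ is a tensor product of query and passage features, a linear scorer $\langle w,z\rangle$ is a dual encoder. Running time counts arithmetic operations and inner products of features.

**Assumption II.** There are unknown scorers $F_j=\langle w_j,z\rangle$, $j\le m$, with $\|w_j\|\le B$ and $\gamma\le|F_j|\le1$ almost everywhere under $a\times b$. The factor $h$ is an unknown function of their $m$ signs.

We take $B\ge1$ and $\gamma\le1/2$. The bounds $m,B,\gamma,\kappa,\rho$ are known. In the main example, $r=\mathbf 1[F_1>0]$, and $F_2,\dots,F_m$ are earlier retrievers. The annotation rate may depend in any way on which of them put the pair into the pool.

### 3.3 Peer Loss and Confidence Regularization

For a batch of $K$ pairs and a scorer $s$, put $s_{ij}=s(q_i,p_j)$ and $\ell_{ij}=\ln\sum_le^{s_{il}}-s_{ij}$. The loss of Wang et al., with in-batch negatives, is

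$$\ell_{\mathrm{RCL}}(i)=\ell_{ii}-\frac\beta K\sum_{j=1}^K\ell_{ij}.\tag{2}$$

The choice $\beta=0$ gives ordinary noise contrastive estimation (NCE). Their sieve keeps a negative when its loss is at least the row average.

## 4 Swap Forecaster

### 4.1 Analysis on a Constructed Dataset

We first show that minimizing (2) can fail even when $h=r$. All proofs are in Appendix B.

**Theorem 1.** *For every $k\ge1$ there is an instance of Assumptions I and II with queries and passages in $\mathbb R^2$, bilinear features, $m=B=\kappa=1$, $\rho=0.09$ and $\gamma=2^{-O(k^2)}$, with the following properties.*

1. *For queries of total $P_q$-mass at least $1/16$, the relevant and the irrelevant passages each have $P_p$-mass at least $1/16$.*
2. *Let $K\ge2$ and $\beta\in[0,1)$. Among polynomials of degree at most $k$ in each argument, every minimizer of the expected loss (2) satisfies $s_{i1}=\dots=s_{iK}$ almost surely. For $\beta=1$, all these polynomials have the same expected loss.*

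With tied scores, the average-loss sieve keeps every false negative. The cause is that $P$ and $Q$ have identical low-degree moments, so neither more data nor a larger batch helps.

### 4.2 Theoretical Analysis

Draw two pairs from $P$ and a fair bit $y$. If $y=0$, exchange the two passages. Call the result $X=(q_1,p_1,q_2,p_2)$, and write $h_{ij}=h(q_i,p_j)$, and likewise $r_{ij}$ and $z_{ij}$. By (1),

$$f(X):=\Pr(y=1\mid X)=\frac{h_{11}h_{22}}{h_{11}h_{22}+h_{12}h_{21}}.\tag{3}$$

The measures $a$ and $b$ have cancelled. To learn $f$, we use the following property.

**Definition.** A feature map $\Psi$ with $\|\Psi\|\le1$ has *$(\Gamma,\eta)$-witnesses* if, for every $c\in[0,1]$, there is a vector $W_c$ with $\|W_c\|\le\Gamma$ such that almost surely

$$(f(X)-c)\,\langle W_c,\Psi(X)\rangle\ge|f(X)-c|-\eta.\tag{4}$$

Put $\zeta(X)=(1,z_{11},z_{22},z_{12},z_{21})/\sqrt5$.

**Lemma 1.** *Under Assumption II, $\Psi=\zeta^{\otimes D}$ has $(\Gamma,0)$-witnesses, where $D=O(m\log(2m)\log(1/\gamma))$ and $\Gamma=2^{4m+1}(4B/\gamma)^D$.*

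The forecaster keeps a vector $V_i$, initially zero, for each confidence level $c_i=i/N$, $0\le i\le N$. On input $X$ it computes $x_i=\langle V_i,\Psi(X)\rangle$ and chooses a distribution $\pi$ on the levels.

* If $x_0\le0$, put all mass on level $0$.
* If every $x_i>0$, put all mass on level $N$.
* Otherwise, take the first $i$ with $x_i>0\ge x_{i+1}$. Mix these two levels so that $\pi_ix_i+\pi_{i+1}x_{i+1}=0$.

It predicts $\sum_i\pi_ic_i$. After seeing $y$, it adds $\pi_i(y-c_i)\Psi(X)$ to each $V_i$. We train for $N^2$ rounds and let $\hat f$ be the predictor used in a uniformly random round.

**Lemma 2.** *If $\Psi$ has $(\Gamma,\eta)$-witnesses, then $\mathbb E|\hat f(X)-f(X)|\le\eta+3\Gamma/\sqrt N$, where the expectation is over training and a fresh $X$.*

The tensor powers are never formed, since $\langle\Psi(X),\Psi(X')\rangle=\langle\zeta(X),\zeta(X')\rangle^D$. Training and prediction take time polynomial in $N$ and $D$.

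## 5 Passage Sieve Method

Suppose that $(q_1,p_1)$ and $(q_2,p_2)$ are relevant. Call their swap *valid* if $r_{12}=r_{21}=1$. By (3), an invalid swap has $f=1$, and a valid swap has $f\le1-\kappa^2/2$. We therefore let $\mathrm{Test}\big((q_1,p_1),(q_2,p_2)\big)$ accept when $\hat f\le1-\kappa^2/4$.

A rejection does not say which cross pair is irrelevant. To isolate $r(q_i,p_j)$, the sieve first finds other queries for which $p_j$ is relevant. It then retries the swap with each of them in place of $q_j$.

> **Algorithm 1: Bridge Sieve**
>
> **Input:** training pairs $(q_i,p_i)_{i\le n}$ and further samples from $P$.
> **Parameters:** feature map $\Psi$, integers $N$ and $M$.
> **Output:** a label for every $(q_i,p_j)$ with $i\ne j$.
>
> 1. Train $\hat f$ on $2N^2$ fresh pairs.
> 2. Draw a list $\mathcal B$ of $M$ fresh pairs.
> 3. Label $(q_i,p_j)$ relevant if, for some $(q',p')\in\mathcal B$, both $\mathrm{Test}\big((q_j,p_j),(q',p')\big)$ and $\mathrm{Test}\big((q_i,p_i),(q',p_j)\big)$ accept.
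> 4. Label every other cross pair irrelevant.

Call $(q',p')$ a *bridge* for $(i,j)$ if $r(q_j,p')=r(q',p_j)=r(q',p_i)=1$. With error-free tests, a trial in step 3 succeeds exactly when $(q',p')$ is a bridge and $r(q_i,p_j)=1$. The next lemma shows that almost every false negative has many bridges.

**Lemma 3.** *Under Assumption I, fix $i\ne j$ and $\theta>0$. The probability that $r(q_i,p_j)=1$ while the bridges for $(i,j)$ have $P$-mass below $\kappa\theta^3/2$ is at most $3\theta/\rho^2$.*

**Theorem 2.** *Under Assumptions I and II, Algorithm 1 with suitable parameters labels all $n(n-1)$ cross pairs correctly, with probability at least $1-\delta$ over all samples and its own randomness. Its running time and number of samples are at most*

$$(B/\gamma)^{O(m\log(2m)\log(1/\gamma))}\cdot\mathrm{poly}\!\left(\frac{n}{\kappa\rho\delta}\right).$$

The sieve is independent of the downstream model. On the success event, any training procedure behaves exactly as it would with complete judgments on these queries and passages. This includes adaptive mining of hard negatives among them. If $m$ and the score gap $\gamma$ are constants, the cost is polynomial in all remaining parameters.

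**Corollary.** *If also $r=\mathbf 1[F_1>0]$, a linear scorer with expected clean error at most $\epsilon$ under $Q$ can be learned from positive pairs in time $(B/\gamma)^{O(m\log(2m)\log(1/\gamma))}\,\mathrm{poly}(1/(\kappa\rho\epsilon))$.*

The same algorithm handles an annotator who chooses among relevant passages according to the softmax of another dual encoder.

**Theorem 3.** *Keep Assumption I, and replace Assumption II by $h=\mathbf 1[F>0]\,e^{g}$. Here $F=\langle w,z\rangle$ satisfies $\gamma\le|F|\le1$ almost everywhere, and $g=\langle w',z\rangle+g_0$. The vectors $w,w'$ have norm at most $B$, and they and the constant $g_0$ are unknown. Then the guarantee of Theorem 2 holds with time and samples*

$$\exp O\!\left(\log^4\frac1\gamma+\log^2\frac{Bn}{\kappa\rho\delta}\right).$$

## 6 Computational Limits

A *batch statistical query* oracle takes a $[-1,1]$-valued function of $K$ independent samples from $P$ and returns its mean within a given tolerance. The case $K=1$ is the model of Kearns (1998). Larger $K$ covers bounded coordinates of the expected gradient of any in-batch loss, for any architecture.

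**Theorem 4.** *There is a constant $c>0$ such that, for all small $\gamma$, some family of instances of Assumptions I and II has the following properties.*

1. *The feature dimension is $\mathrm{poly}(1/\gamma)$, and $m=3$, $B=1$, $\kappa=3/5$, $\rho=1/2$ and $r=\mathbf 1[F_1>0]$.*
2. *Suppose that a learner makes at most $\gamma^{-c\log(1/\gamma)}$ oracle calls, with tolerance at least $\gamma^{c\log(1/\gamma)}$ and batch size at most $\gamma^{-c}$. On a random member of the family and for a suitable valid oracle, its clean error under $Q$ is at least $c/\log^2(1/\gamma)$ with probability $1-o(1)$.*

The Corollary reaches a smaller error on these instances in time $\gamma^{-O(\log(1/\gamma))}$. Batch statistical query learners therefore cannot improve the order of its exponent.

## 7 Conclusion

Under a margin condition and structured annotation bias, positive pairs suffice to remove every false negative from a training set in quasi-polynomial time. Swapping passages cancels arbitrary query and passage effects, and bridges turn swap tests into individual labels. Once pooling bias is present, a quasi-polynomial cost is unavoidable for statistical query learners.

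# Appendix

## A Missing Details

### Limitations and future work

1. The results are theoretical. The exponents are large, the sample size is also quasi-polynomial, and we report no experiments.
2. The mass $\rho$ is small for a large corpus, and some dependence on it is necessary. Take two queries and two passages with $a=(1-\rho,\rho)$, $b=(\rho,1-\rho)$, $h=r$, $r_{11}=r_{22}=1$ and $r_{12}=0$. Changing $r_{21}$ moves $P$ by at most $\rho$ in total variation. Determining it takes $\Omega(1/\rho)$ samples, although this pair has constant mass under $Q$.
3. Theorem 4 uses two pooling systems. We do not know whether the case $m=1$ admits time polynomial in $1/\gamma$.

## B Important Proofs

For signed measures, $\mu\equiv\nu$ means that all moments of degree at most $k$ agree.

### B.1 Proof for Theorem 1

**The instance.** Put $H=10k\cdot22^k$, $\Lambda=(4H^2)^{k+1}$, $Y_0=[3,4]$ and $Y_1=[-2,-1]$. Define

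$$T_i=\{\lambda(1,y):\lambda\in[1/\Lambda,1],\ y\in Y_i\}\quad(i=0,1),\qquad T_2=-T_0,\quad T_3=-T_1.$$

Take $z=q\otimes p/17$. For $q=\lambda(1,y)$ and $p=\lambda'(1,y')$, let $F=\lambda\lambda'(y+y')/(17\sqrt2)$. This is a linear scorer of unit norm, with $|F|\ge\Lambda^{-2}/25$. It is positive on $T_i\times T_j$ exactly when

$$ij\in\{00,01,10,22,23,32,13,31\}.\tag{5}$$

**Claim.** There are probability measures $\nu_1$ on $T_1$ and $\nu$ on $T_0\cup T_2\cup T_3$ with $\nu(T_2)\le1/2$ and $\nu_1\equiv\nu$.

Suppose not. The two compact convex sets of moment vectors can then be strictly separated. So some polynomial $G$ of degree at most $k$ is nonnegative on $T_1$ and has negative integral under every admissible $\nu$. Put $\mu=-\max_{T_0\cup T_3}G>0$. Equal mixtures of two point masses show that $G<\mu$ on $T_2$.

Write $G(\lambda(1,y))=\sum_{j\le k}\lambda^jg_j(y)$, and let $\|g_j\|$ be the supremum norm on $[-2,4]$. Chebyshev's bound on polynomial growth gives $\max_{Y_i}|g_j|\ge22^{-k}\|g_j\|$ for $i=0,1$.

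As a function of $\ln\lambda$, the upper envelope of the lines $\ln\|g_j\|+j\ln\lambda$ has at most $k+1$ pieces. Hence one index $j$ is maximal on a subinterval of $[1/\Lambda,1]$ of the form $[\lambda_0/H,4H\lambda_0]$. On $[\lambda_0,4\lambda_0]$, the term $\|g_j\|\lambda^j$ is at least $H$ times each other such term, because slopes differ by at least one. Let $y_i$ maximize $|g_j|$ on $Y_i$. For $\lambda\in[\lambda_0,4\lambda_0]$,

$$\frac{G(\pm\lambda(1,y_i))}{(\pm\lambda)^jg_j(y_i)}\in[0.9,1.1].$$

If $j$ is even, $G$ has the same strict sign at a point of $T_1$ and a point of $T_3$, which is impossible. If $j$ is odd, take $t=\lambda_0(1,y_0)\in T_0$. Then $G(t)\le-\mu$ gives $G(-4t)\ge4(0.9/1.1)\mu>\mu$, although $-4t\in T_2$. This proves the claim.

**Matching moments.** Let $\nu_i$ be the restriction of $\nu$ to $T_i$ for $i=0,2,3$. Put

$$a_0=\nu_0/3,\qquad a_1=\nu_1/2,\qquad a_2=\nu_2/4,\qquad a_3=\nu_3/9.$$

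Let $a=b$ be the normalization of $\tilde a=\sum_ia_i$. Set $\alpha_1=a_0+a_1$, $\alpha_2=a_2+a_3$ and $\alpha_3=a_1-a_3$. Also set $\alpha=(4\alpha_1-3\alpha_2)/5$ and $\alpha'=(3\alpha_1+4\alpha_2)/5$. By (5),

$$r\cdot(\tilde a\times\tilde a)=\alpha_1^{\otimes2}+\alpha_2^{\otimes2}-\alpha_3^{\otimes2}=\alpha^{\otimes2}+\alpha'^{\otimes2}-\alpha_3^{\otimes2}.$$

Now $5(\alpha'-\alpha_3)=3a_0-2a_1+4a_2+9a_3=\nu-\nu_1\equiv0$. On polynomials of degree at most $k$ in each argument, $P$ therefore agrees with a multiple of $\alpha^{\otimes2}$. Thus $\mathbb E_Ps=\mathbb E_Qs$ for every such polynomial $s$.

**Part 1.** The total mass of $\alpha$ lies in $[1/4,2/3]$, and that of $\tilde a$ is at most $5/6$. Hence $Z\ge0.09$. Since $a_0+a_3$ has mass at least $1/18$,

$$P\big(T_1\times(T_0\cup T_3)\big)\ge\tfrac12\cdot\tfrac1{18}\cdot\tfrac94=\tfrac1{16}.$$

The law $P$ is symmetric, so $T_1$ and $T_0\cup T_3$ each have mass at least $1/16$ under both marginals. For queries in $T_1$, passages in $T_1$ are irrelevant and those in $T_0\cup T_3$ are relevant.

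**Part 2.** With $\bar s_i=\frac1K\sum_js_{ij}$, the loss (2) equals

$$(1-\beta)\Big(\ln\sum_je^{s_{ij}}-\bar s_i\Big)+(\bar s_i-s_{ii}).$$

The last term has mean zero. By Jensen's inequality, the first bracket is at least $\ln K$, with equality only when all scores in the row agree. The zero scorer attains equality. ∎

### B.2 Proof for Lemma 1

Let $L=\lceil\log_2(1/\gamma)\rceil$, and let $\ell$ be the least even integer with $3^\ell\ge12m$. Put $D=4m\ell(L+1)$ and

$$A(x)=\prod_{i=0}^L(x+2^{-i})^\ell\ge0.$$

For $x\in[\gamma,1]$, each ratio $|x-2^{-i}|/(x+2^{-i})$ is at most one. Some $i$ has $2^{-i}\le x\le2^{1-i}$, and its ratio is at most $1/3$. Thus $A(-x)\le3^{-\ell}A(x)$. Also $A(x)\ge\gamma^{\ell(L+1)}$.

List the $4m$ scores of the four pairs in $X$ as $F_e(X)$, and let $\sigma^*$ be their sign vector. By (3), $f(X)=f_{\sigma^*}$ for some table $(f_\sigma)$. Set $f_\sigma=0$ for patterns that never occur. Define $A_\sigma=\prod_eA(\sigma_eF_e)$. Then

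$$A_{\sigma^*}\ge\gamma^D,\qquad\sum_{\sigma\ne\sigma^*}A_\sigma\le\big((1+3^{-\ell})^{4m}-1\big)A_{\sigma^*}\le\tfrac12A_{\sigma^*}.\tag{6}$$

Consequently $H_c=2\gamma^{-D}\sum_\sigma\operatorname{sgn}(f_\sigma-c)A_\sigma$ satisfies $(f-c)H_c\ge|f-c|$.

Each $A_\sigma$ is a product of $D$ linear forms in $\zeta$, each of norm at most $\sqrt{5(B^2+1)}\le4B$. Hence $H_c=\langle W_c,\zeta^{\otimes D}\rangle$ with $\|W_c\|\le2^{4m+1}(4B/\gamma)^D$. ∎

### B.3 Proof for Lemma 2

Let $V^t$ be the concatenated state after $t$ rounds. Each update has norm at most one. Its inner product with the current state is $\sum_i\pi_ix_i(y-c_i)$. This is nonpositive in the first two cases of the rule. In the third case it equals $\pi_ix_i/N\le\|V^t\|/N$. Therefore

$$\|V^{t+1}\|^2\le(\|V^t\|+1/N)^2+1.$$

Induction gives $\|V^t\|\le\sqrt t+t/N$. In particular, $\|V^T\|\le2N$ for $T=N^2$.

Let $W=(W_{c_0},\dots,W_{c_N})$, and let $\hat f_t$ be the predictor in round $t$. The distribution $\pi$ is chosen before the label is seen. So (4) and the triangle inequality give

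$$\mathbb E\langle W,V^T\rangle=\sum_{t=1}^T\mathbb E\sum_i\pi_i\,(f(X_t)-c_i)\langle W_{c_i},\Psi(X_t)\rangle\ge\sum_{t=1}^T\big(\mathbb E|f(X_t)-\hat f_t(X_t)|-\eta\big).$$

The left side is at most $2N\Gamma\sqrt{N+1}$. Divide by $T$, and note that $X_t$ is independent of $\hat f_t$. ∎

### B.4 Proof for Lemma 3

Take $(i,j)=(1,2)$. Define

$$\begin{aligned}
c(p_1,p_2)&=a\{q:r(q,p_1)=r(q,p_2)=1\},\\
d(q_2,q')&=b\{p:r(q_2,p)=r(q',p)=1\},\\
e(q_2,p_2)&=a\{q':r(q',p_2)=1,\ d(q_2,q')<\theta^2\}.
\end{aligned}$$

Since $Z\le1$, we have $P\ge\kappa(a\times b)$ on relevant pairs. The bridges therefore have $P$-mass at least

$$\kappa\int r(q',p_1)\,r(q',p_2)\,d(q_2,q')\,a(dq').$$

This is at least $\kappa\theta^3/2$ whenever $c(p_1,p_2)\ge\theta$ and $e(q_2,p_2)\le\theta/2$.

We bound the two exceptions under $(a\times b)^2$. Integrating over $q_1$ first, the event $\{r_{11}=r_{12}=1,\ c<\theta\}$ has measure $\iint c\,\mathbf 1[c<\theta]\,db\,db\le\theta$. By Fubini's theorem,

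$$\iint r(q_2,p_2)\,e(q_2,p_2)\,a(dq_2)\,b(dp_2)=\iint d(q_2,q')\,\mathbf 1[d(q_2,q')<\theta^2]\,a(dq_2)\,a(dq')\le\theta^2.$$

By Markov's inequality, $\{r_{22}=1,\ e>\theta/2\}$ has measure at most $2\theta$. Finally, $P\times P$ is supported on $\{r_{11}=r_{22}=1\}$ and has density at most $\rho^{-2}$ with respect to $(a\times b)^2$. ∎

### B.5 Proof for Theorem 2 and the Corollary

Set

$$\theta=\frac{\delta\rho^2}{9n^2},\qquad M=\left\lceil\frac{2\ln(3n^2/\delta)}{\kappa\theta^3}\right\rceil,\qquad\varepsilon=\frac{\delta\kappa^3\rho}{48n^2M}.$$

Let $\Psi$ have $(\Gamma,\varepsilon/2)$-witnesses, and take $N=\lceil(6\Gamma/\varepsilon)^2\rceil$. Lemma 2 gives $\mathbb E|\hat f-f|\le\varepsilon$.

**The tests are correct.** On two relevant pairs, a wrong test requires $|\hat f-f|\ge\kappa^2/4$. The measure $P\times P$ is at most twice the law of $X$. Hence a test on an input from $P\times P$ is wrong with probability at most $8\varepsilon/\kappa^2$. This covers the first test of each trial.

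If the first swap is invalid and is correctly rejected, the second test does not matter. If it is valid, then $r(q',p_j)=1$. The input of the second test has unconditional law $P\times Q$. On relevant pairs,

$$Q\le\frac{a\times b}{Z^2}\le\frac{P}{\kappa\rho}.$$

So the probability that the first swap is valid and the second test is wrong is at most $8\varepsilon/(\kappa^3\rho)$.

Take a union bound over at most $n^2M$ trials. Except with probability $\delta/3$, every trial succeeds exactly when it uses a bridge and $r(q_i,p_j)=1$. On this event no irrelevant pair is labeled relevant.

**The bridges are found.** By Lemma 3, except with probability $\delta/3$, every relevant cross pair has bridges of mass at least $\kappa\theta^3/2$. The list $\mathcal B$ is independent of the training pairs. It misses all bridges of some such pair with probability at most $n^2e^{-M\kappa\theta^3/2}\le\delta/3$.

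All labels are thus correct with probability at least $1-\delta$. The cost is polynomial in $\Gamma$, the degree of $\Psi$ and $n/(\kappa\rho\delta)$. Lemma 1 completes the proof of Theorem 2.

**The Corollary.** Sieve $2n$ pairs. The pairs $(q_{2i-1},p_{2i})$ are $n$ independent samples from $Q$. On their true labels, the perceptron makes at most $B^2/\gamma^2$ mistakes, so a uniformly random iterate has expected error at most $B^2/(\gamma^2n)$. Using the sieve's labels adds at most $\delta$. Take $\delta=\epsilon/2$ and $n=\lceil2B^2/(\gamma^2\epsilon)\rceil$. ∎

### B.6 Proof for Theorem 3

The sieve analysis in B.5 used only Assumption I and the existence of witnesses. We construct witnesses with $\eta=\varepsilon/2$.

Use the polynomials $A_\sigma$ of B.2 with $m=1$, so that $\ell=4$. The sum in (6) is then at most $0.06A_{\sigma^*}$. Let $+$ denote the all-positive pattern. On every other pattern, $f=f_\sigma\in\{0,1\}$. On the pattern $+$,

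$$f=\frac1{1+e^{-v}},\qquad v=g_{11}+g_{22}-g_{12}-g_{21}\in[-4B,4B].$$

Fix $c$. Let $v_c$ be $\ln(c/(1-c))$ clipped to $[-5B,5B]$, and put $u=(v-v_c)/(9B)\in[-1,1]$. On the pattern $+$, the sign of $f-c$ is that of $u$. If also $|u|<1/9$, no clipping occurred, and $|f-c|\le3B|u|$.

For an integer $J\ge4$, let $C(u)=\prod_{i=0}^J(1+2^iu)^4$ and $C_\pm(u)=C(u)\pm C(-u)$. Then $C_+\ge2$ and $|C_-|\le C_+$. For $2^{-J}\le|u|\le1$, the ratio bound of B.2 gives $C_-\operatorname{sgn}u\ge\frac{80}{82}C_+$. For $|u|<2^{-J}$, we have $C_+\le2e^8$. Define

$$H_c=\gamma^{-D}\Big(A_+C_-+\sum_{\sigma\ne+}\operatorname{sgn}(f_\sigma-c)A_\sigma C_+\Big).$$

Unless $\sigma^*=+$ and $|u|<2^{-J}$, these bounds give

$$(f-c)H_c\ge0.9\,\gamma^{-D}A_{\sigma^*}C_+\,|f-c|\ge|f-c|.$$

In the remaining case, $|f-c|\le3B2^{-J}$. Also $|H_c|\le10^4(2/\gamma)^D$, because $A_{\sigma^*}\le2^D$. Hence (4) holds for some $J=O(\log^2(1/\gamma)+\log(B/\eta))$.

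Each factor $1\pm2^iu$ is a linear form in $\zeta$ of norm at most $2^{J+2}$. So $\Psi=\zeta^{\otimes(D+4J+4)}$ has witnesses with

$$\Gamma=32\,(4B/\gamma)^D\,2^{4(J+1)(J+2)}.$$

Since $1/\eta=\mathrm{poly}(n/(\kappa\rho\delta))$, this gives the stated cost. ∎

### B.7 Proof for Theorem 4

Let $d$ be the largest odd integer at most $\gamma^{-1/5}$. Throughout, $d$ is sufficiently large.

**Step 1: a small core.** Sherstov (2013, Theorem 1.10 of the arXiv version) proves that any polynomial sign-representing the conjunction of two majorities, on disjoint sets of $d$ bits, has degree $\Omega(\log d)$. Consider the points of $[-d,d]^2$ with odd integer coordinates. Substituting the two bit sums shows that, for some $k=\Theta(\log d)$, no polynomial of degree $k$ separates those in the positive quadrant from the rest. By linear programming duality, there are probability measures $\nu_+\equiv\nu_-$ supported on these two sets. After exchanging the coordinates if necessary, $\nu_-\{t_1<0\}\ge1/2$.

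Put

$$S=2(k+2)^2,\qquad\theta=\frac1{8S},\qquad R=\frac1{\sqrt{2S}},\qquad\xi=\frac R{40d}.$$

Convolve both measures with the uniform law on $[-\frac12,\frac12]^2$ and scale by $\xi/d$. Their moments still agree. Their densities are at most $(d/\xi)^2$, and their supports satisfy $|t_i|\ge\xi/(2d)$ and $\|t\|^2\le5\xi^2$.

Let $\nu'$ and $\nu''$ be the parts of $\nu_-$ with $t_1<0$ and $t_1>0$. The *core* is $\omega=\theta(\nu_++\nu'/4+\nu'')$. It has mass at most $2\theta$ and lies in the disc $\Delta$ of radius $R$ about the origin.

**Step 2: Gaussian moments.** Let $\mathcal N$ be the standard Gaussian on $\mathbb R^2$, and let $G$ have degree at most $k$. The function $\tilde G=Ge^{-\|t\|^2/2}$ lies in the span of $\binom{k+2}2$ orthonormal Hermite functions. Each is bounded by $\pi^{-1/2}$, since univariate Hermite functions are bounded by $\pi^{-1/4}$ (Indritz 1961). Hence

$$\|\tilde G\|_\infty^2\le\tfrac1\pi\tbinom{k+2}2\|\tilde G\|_2^2\le\tfrac1\pi\tbinom{k+2}2\|\tilde G\|_\infty\|\tilde G\|_1.$$

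As $\|\tilde G\|_1=2\pi\,\mathbb E_{\mathcal N}|G|$, we obtain $\sup_\Delta|G|\le S\,\mathbb E_{\mathcal N}|G|$. Since $\mathcal N(\Delta)\le R^2/2$,

$$\Big|\int_\Delta G\,d\mathcal N-\int G\,d\omega\Big|\le\tfrac12\,\mathbb E_{\mathcal N}|G|\le\int_{\Delta^c}|G|\,d\mathcal N.$$

By the Hahn–Banach theorem, the linear functional on the left equals $\int_{\Delta^c}G\psi\,d\mathcal N$ for some $|\psi|\le1$. Thus $\mu=\omega+(1+\psi)\mathcal N|_{\Delta^c}$ is a probability measure with $\mu\equiv\mathcal N$. Its density with respect to $\mathcal N$ is $O(d^4)$.

**Step 3: the scorers.** Define

$$f_1=t_1+\frac{2\|t\|^2}R,\qquad f_2=t_2+\frac{2\|t\|^2}R,\qquad f_3=t_2-\frac{2\|t\|^2}R.$$

Outside $\Delta$, their signs are $(+,+,-)$. On the core, $2\|t\|^2/R\le\xi/(4d)$, so their signs are those of $(t_1,t_2,t_2)$. In both regions $|f_j|\ge\xi/(4d)$.

Set $h=0$ when $f_1<0$. Otherwise set $h=(3+\mathbf 1[f_2>0]+\mathbf 1[f_3>0])/5$. Then $h=4/5$ outside $\Delta$, and

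$$(h-\tfrac45)\,\mu=\tfrac\theta5(\nu_+-\nu_-)\equiv0.\tag{7}$$

**Step 4: hiding the plane.** Let $U$ be a $2\times d$ matrix with orthonormal rows. Draw a passage $p\in\mathbb R^d$ with $Up\sim\mu$ and an independent standard Gaussian component in the orthogonal complement. Call this law $b_U$. There are two equally likely queries. The first has scores $f_j(Up)$, and the second has constant scores $(1,1,-1)$. By (7), $Z=4/5$.

Let $P_0$ be the product of the uniform query and the standard Gaussian passage. By Step 2 and (7), the annotated law $P_U$ has density $1+\varphi_U$ with respect to $P_0$, where $\varphi_U(q,p)=\phi_q(Up)$. Each $\phi_q$ is bounded by $d^5$ and is orthogonal under $\mathcal N$ to all polynomials of degree at most $k$. The in-batch law $Q_U$ has the same form, with $(\phi_1+\phi_2)/2$ in place of $\phi_q$.

For a standard Gaussian $p$, the correlation between degree-$j$ Hermite tensors of $Up$ and $U'p$ is given by $(UU'^\top)^{\otimes j}$. Therefore

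$$|\mathbb E_{P_0}\varphi_U\varphi_{U'}|\le d^{10}\,\|UU'^\top\|^{k+1}.$$

There is a family $\mathcal U$ of $\lceil e^{d^{1/3}}\rceil$ matrices with $\|UU'^\top\|\le d^{-1/4}$ for all distinct members. Indeed, for independent random matrices, each entry of $UU'^\top$ exceeds $d^{-1/4}/2$ in absolute value with probability at most $2e^{-\sqrt d/8}$, and a union bound applies.

**Step 5: batch statistics.** Let $K\le d^{1/4}$ and $\Phi_U=dP_U^{K}/dP_0^{K}-1$. Then

$$\mathbb E_{P_0^K}\Phi_U\Phi_{U'}=(1+\mathbb E_{P_0}\varphi_U\varphi_{U'})^K-1.$$

This Gram matrix has diagonal entries at most $(1+d^{10})^K$. Its other entries are at most $2d^{10-k/4}$ in absolute value. Put $\tau=d^{-k/32}$. Bounding the largest eigenvalue by the absolute row sums gives, for every $|G|\le1$,

$$\frac1{|\mathcal U|}\sum_U\big(\mathbb E_{P_U^K}G-\mathbb E_{P_0^K}G\big)^2\le\frac{(1+d^{10})^K}{|\mathcal U|}+2d^{10-k/4}\le\tau^4.$$

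A given statistic thus differs from its value under $P_0$ by more than $\tau$ for at most a $\tau^2$ fraction of $\mathcal U$. The same holds with $Q_U$ in place of $P_U$.

Fix the coins of a learner that makes at most $1/\tau$ calls, each with tolerance at least $2\tau$. Answer according to $P_0$, and let $E$ be the set of pairs that its output declares irrelevant. For all but a $(1/\tau+2)\tau^2=o(1)$ fraction of $\mathcal U$, every answer is within $\tau$ of the truth, and $|P_U(E)-Q_U(E)|\le2\tau$.

Fix such a $U$, and let $\epsilon$ be the clean error under $Q_U$. The second query shows that the passage marginal of $P_U$ is at least $b_U/2$. Hence $Q_U(r=0)\ge\frac14\cdot\frac\theta8$, and $Q_U(E)\ge\theta/32-\epsilon$. On the other hand, $P_U\le2Q_U$ and $P_U$ is supported on relevant pairs, so $P_U(E)\le2\epsilon$. It follows that

$$3\epsilon\ge\theta/32-2\tau=\Omega(1/\log^2d).$$

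**Step 6: the margin.** Condition $b_U$ on $\|p\|\le d$. This changes $P_U^K$ and $Q_U$ by $e^{-\Omega(d)}=o(\tau)$ in total variation. The answers above remain valid, the error bound persists, and $Z\ge1/2$.

Use the features $z(q,p)=e_q\otimes(1,p,p\otimes p)/(2d^2)$, where $e_1,e_2$ are the standard basis vectors. They have norm at most one. The three scores have polynomial coefficient vectors of norm $O(1/R)$. After normalization to unit weight vectors, the margin is $\Omega(\xi R/d^3)\ge d^{-5}\ge\gamma$. Finally, $\tau=\gamma^{\Theta(\log(1/\gamma))}$, which gives the theorem. ∎
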